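\documentclass[preprint,12pt]{elsarticle}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lm}{\lambda_{\min}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\begin{frontmatter}

\title{A Chain Rule Proof of the Error Bound for Adaptive Probability Flow Residual Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neural solver for Fokker-Planck (FP) equations is reliable only if a small training loss implies a small error.
For adaptive probability flow residual minimization (A-PFRM), Wu and Liao show that the Kullback-Leibler divergence between the approximate and exact densities is at most an exponentially weighted time integral of the loss.
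In this work, we give a simpler proof of their theorem, with the same constants.
The logarithm of the density ratio is differentiated along the learned trajectories, the ratio itself is differentiated along the exact trajectories, and the two expectations are subtracted.
No integration by parts is performed, so no boundary flux arises.
As a supplement, the same subtraction is applied to a clipped ratio, which proves the bound for velocity fields of linear growth without any decay or integrability assumption on the ratio.
\end{abstract}

\end{frontmatter}

\section{Introduction}
The Fokker-Planck (FP) equation governs the probability density of a diffusion process, and it is a basic model in physics, chemistry and finance \cite{risken}. In high dimensions, where grids are unaffordable, its solution can be represented by particles that follow the probability flow ordinary differential equation (PF-ODE) \cite{maoutsa,song}. The velocity of these particles depends on the unknown density, so it is approximated by a neural network and trained to be self-consistent \cite{shen2022,boffi}. The question is then how the self-consistency residual controls the error of the density.

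Relative entropy, or Kullback-Leibler (KL) divergence, is the usual tool for this question. It is bounded by the time integral of a residual loss for FP equations in \cite{boffi}, for McKean-Vlasov equations in \cite{shenwang}, and for reaction-diffusion equations in \cite{houli}. A logarithmic Sobolev inequality (LSI) is used to add exponential damping in sampling \cite{vempala,ilin} and in propagation of chaos \cite{lacker}. For adaptive probability flow residual minimization (A-PFRM), the damped bound is the main theorem of Wu and Liao \cite[Theorem 7]{wuliao}.

Most of the work in such a proof goes into a known identity for the evolution of the relative entropy. In the standard derivation, the entropy is differentiated under the integral sign, the two evolution equations are substituted, two integrations by parts are performed, and two boundary terms are assumed to vanish; see \cite[Lemma 5]{wuliao}, and \cite[Lemma 2.21]{albergo} or \cite[Appendix D.1]{winther} for compact versions. Entropy estimates under explicit hypotheses on the coefficients are established in \cite{brs} and \cite[Lemma 3.1]{lacker}. The closest derivation to ours that we know is in \cite{wang}, where a KL formula on function spaces is obtained by inserting the log-density ratio into the weak form of a continuity equation. This is the Eulerian counterpart of the computation below, and we do not claim its algebra as new.

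Here we work on the trajectories of the two ODEs, where the ordinary chain rule is enough and no class of admissible test functions has to be considered. The density ratio has mean one along the exact flow. Differentiating this constant gives exactly the term needed to cancel the unknown time derivative of the ratio. The device is a relative of the zero-mean property of the score in path-derivative gradient estimators \cite{roeder}. Entropy dissipation along stochastic trajectories is studied by time reversal in \cite{fontbona,karatzas}.

This work makes two contributions. First, the theorem of Wu and Liao is proved from two applications of the chain rule, without integration by parts, boundary terms, or norms weighted by the inverse diffusion matrix. The closing steps (Young's inequality, LSI and an integrating factor) are the standard ones. Second, the hypotheses on the density ratio, which cannot be checked when the exact solution is unknown, are shown to be replaceable by a growth condition on the two velocities.
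Section \ref{sec:setup} fixes the setting. The proof is in Section \ref{sec:bound}, and the second contribution, which that proof does not use, is in Section \ref{sec:clip}. Section \ref{sec:ou} tests the constant on an example, and Section \ref{sec:conclusion} concludes.

\section{Problem setup}
\label{sec:setup}
Let $\bm f(\bm x,t)$ be a drift and $\bm D(\bm x,t)$ a diffusion matrix on $\Rd\times[0,T]$, and let the probability densities $p_t$ solve the FP equation
\begin{equation*}
    \partial_t p_t=-\nabla\cdot(p_t\bm f)+\nabla\cdot\left[\nabla\cdot(p_t\bm D)\right].
\end{equation*}
Since $\nabla\cdot(p_t\bm D)=p_t(\nabla\cdot\bm D+\bm D\nabla\log p_t)$, this equation reads
\begin{equation}
    \label{eq:CE}
    \partial_t p_t+\nabla\cdot(p_t\bm v)=0,\qquad
    \bm v:=\bm f-\nabla\cdot\bm D-\bm D\nabla\log p_t.
\end{equation}
A-PFRM approximates $\bm v$ by a neural velocity $\bm u=\bm u_\theta$; the parameters $\theta$ are fixed and omitted. The PF-ODE and the neural ODE are
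\begin{equation}
    \label{eq:odes}
    \frac{dX_t}{dt}=\bm v(X_t,t),\qquad
    \frac{d\hat X_t}{dt}=\bm u(\hat X_t,t),\qquad X_0=\hat X_0\sim p_0.
\end{equation}
The approximation $\hat p_t$ is, by definition, the density of $\hat X_t$.

The starting point of the method is that $X_t$ has density $p_t$. For completeness, let $\Phi_t$ be the flow of $\bm v$ and $J_t=\det\nabla\Phi_t$. Liouville's formula $\partial_tJ_t=(\nabla\cdot\bm v)(\Phi_t,t)J_t$ and \eqref{eq:CE} give $\partial_t[p_t(\Phi_t)J_t]=0$. Hence $p_t(\Phi_t)J_t=p_0$, and since $p_0$ and $p_t$ both have mass one, the claim follows by a change of variables.

The probability flow residual and the adaptive loss at time $t$ (denoted by $\cL_{\textrm{Adapt-single}}$ in \cite{wuliao}) are
\begin{equation*}
    \cR:=\bm u-\left(\bm f-\nabla\cdot\bm D-\bm D\nabla\log\hat p_t\right),\qquad
    \cL(t):=\int_{\Rd}\|\cR\|^2\hat p_t\,d\bm x.
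\end{equation*}

\section{Error bound for A-PFRM}

\subsection{Notation and assumptions}
Let $h_t:=\log(\hat p_t/p_t)$, so that $h_0=0$ and $p_te^{h_t}=\hat p_t$. The relative entropy and the relative Fisher information are
\begin{equation*}
    H(t):=D_{KL}(\hat p_t\|p_t)=\int_{\Rd}h_t\,\hat p_t\,d\bm x,\qquad
    I(t):=\int_{\Rd}\|\nabla h_t\|^2\hat p_t\,d\bm x.
\end{equation*}

\begin{assumption}[Smoothness and uniform ellipticity]
    \label{asm:smooth}
    The densities $p_t$ and $\hat p_t$ are positive. They and the velocities $\bm u$, $\bm v$ are $C^1$ on $\Rd\times[0,T]$, and the trajectories in \eqref{eq:odes} exist on $[0,T]$. For some $\lm>0$, we have $\bm z^T\bm D(\bm x,t)\bm z\ge\lm\|\bm z\|^2$ for all $\bm x$, $t$ and $\bm z$.
\end{assumption}

\begin{assumption}[Integrability]
    \label{asm:int}
    The functions $\hat p_t(\partial_th_t+\bm u\cdot\nabla h_t)$ and $\hat p_t(\partial_th_t+\bm v\cdot\nabla h_t)$ are integrable over $\Rd\times(0,T)$.
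\end{assumption}

\begin{assumption}[LSI]
    \label{asm:lsi}
    For all $t\in(0,T]$, the density $p_t$ satisfies the LSI with a constant $\alpha>0$. It is used only in the form $I(t)\ge2\alpha H(t)$.
\end{assumption}

Ellipticity and LSI are as in \cite{wuliao}. The other conditions spell out what we use of the hypothesis ``sufficiently smooth and integrable'' made there. In particular, the proof in \cite{wuliao} integrates each of $\hat p_t\partial_th_t$, $\hat p_t\bm u\cdot\nabla h_t$ and $\hat p_t\bm v\cdot\nabla h_t$ separately. The additional boundary flux condition of \cite{wuliao} is not imposed; it is discussed in Section \ref{sec:flux}.

\subsection{Relative entropy error bound}
\label{sec:bound}

\begin{lemma}[Relative entropy identity]
    \label{lem:identity}
    Under Assumptions \ref{asm:smooth} and \ref{asm:int}, for all $t\in[0,T]$,
    \begin{equation*}
        H(t)=\int_0^t\!\int_{\Rd}(\bm u-\bm v)\cdot\nabla h_s\;\hat p_s\,d\bm x\,ds.
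    \end{equation*}
\end{lemma}
\begin{proof}
    Apply the chain rule to $h_s(\hat X_s)$ and to $e^{h_s(X_s)}$, integrate over $[0,t]$, and take expectations. Since $\hat X_s\sim\hat p_s$, $X_s\sim p_s$ and $p_se^{h_s}=\hat p_s$, Fubini's theorem (Assumption \ref{asm:int}) gives
    \begin{align*}
        H(t)=\E\big[h_t(\hat X_t)\big]
        &=\int_0^t\!\int_{\Rd}(\partial_sh_s+\bm u\cdot\nabla h_s)\,\hat p_s\,d\bm x\,ds,\\
        0=\E\big[e^{h_t(X_t)}\big]-1
        &=\int_0^t\!\int_{\Rd}(\partial_sh_s+\bm v\cdot\nabla h_s)\,\hat p_s\,d\bm x\,ds.
    \end{align*}
    Subtract the second line from the first.
\end{proof}

The main theorem of \cite{wuliao} follows directly.

\begin{theorem}[Error bound of Wu and Liao]
    \label{thm:main}
    Let Assumptions \ref{asm:smooth}, \ref{asm:int} and \ref{asm:lsi} hold, and set $\cL_{\sup}(t):=\sup_{0<s\le t}\cL(s)$. Then, for all $t\in(0,T]$,
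    \begin{equation}
        \label{eq:main}
        H(t)\le\frac{1}{2\lm}\int_0^te^{-\alpha\lm(t-s)}\cL(s)\,ds
        \le\frac{\cL_{\sup}(t)}{2\alpha\lm^2}\left(1-e^{-\alpha\lm t}\right).
    \end{equation}
\end{theorem}
\begin{proof}
    The second inequality follows from $\cL(s)\le\cL_{\sup}(t)$. For the first, we may assume $\int_0^t\cL\,ds<\infty$. By the definitions, $\bm u-\bm v=\cR-\bm D\nabla h_s$, so ellipticity and Young's inequality give
    \begin{equation}
        \label{eq:young}
        (\bm u-\bm v)\cdot\nabla h_s
        \le\|\cR\|\,\|\nabla h_s\|-\lm\|\nabla h_s\|^2
        \le\frac{\|\cR\|^2}{2\lm}-\frac{\lm}{2}\|\nabla h_s\|^2.
    \end{equation}
    By Lemma \ref{lem:identity}, $H$ is absolutely continuous with $H(0)=0$. By \eqref{eq:young} and the LSI, almost everywhere on $(0,t)$,
    \begin{equation}
        \label{eq:ode}
        H'\le\frac{\cL}{2\lm}-\frac{\lm}{2}I\le\frac{\cL}{2\lm}-\alpha\lm H.
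    \end{equation}
    That is, $(e^{\alpha\lm s}H)'\le e^{\alpha\lm s}\cL/(2\lm)$. Integrating over $[0,t]$ gives \eqref{eq:main}.
\end{proof}

\subsection{Relation to the boundary flux condition}
\label{sec:flux}
Because the regularity hypothesis of \cite{wuliao} is not quantified, we check that no case is lost through our reading of it. The proof there works with smooth positive densities that solve their continuity equations for $t>0$. It takes $H$ and $\cL$ to be continuous on $[0,T]$ and $I$ to be finite, differentiates $\int\hat p_th_t\,d\bm x$ and $\int\hat p_t\,d\bm x$ under the integral sign, and assumes that the fluxes of $\hat p_th_t\bm u$ and $\hat p_t\bm v$ through the sphere $\partial B_r$ vanish as $r\to\infty$.

Under these hypotheses alone, the same subtraction can be made pointwise. If $\partial_tq+\nabla\cdot(q\bm b)=0$, the chain rule along $\bm b$ takes the form $\partial_t(q\phi)+\nabla\cdot(q\phi\bm b)=q(\partial_t\phi+\bm b\cdot\nabla\phi)$. Subtracting the case $(q,\bm b,\phi)=(p_t,\bm v,e^{h_t})$ from the case $(\hat p_t,\bm u,h_t)$ gives
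\begin{equation*}
    \partial_t(\hat p_th_t-\hat p_t)+\nabla\cdot(\hat p_th_t\bm u-\hat p_t\bm v)
    =\hat p_t(\bm u-\bm v)\cdot\nabla h_t.
\end{equation*}
Apply \eqref{eq:young}, integrate over $B_r$, and let $r\to\infty$. The left-hand side tends to $H'(t)$, so \eqref{eq:ode} holds on $(0,T]$, and \eqref{eq:main} follows as before.

\subsection{Error bound under a growth condition}
\label{sec:clip}
One may ask whether Assumption \ref{asm:int} only conceals the difficulty at infinity. This part shows that it can be replaced by a condition that does not involve $h_t$. We use the variational formula for the KL divergence of \cite{nwj}, restricted to a bounded range of ratios. Truncation is a standard device for transport equations \cite{dipernalions}; here the truncation level depends on $\bm x$, so that it also serves as a spatial cutoff.

\begin{theorem}[Error bound without integrability of the ratio]
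    \label{thm:clip}
    Let Assumptions \ref{asm:smooth} and \ref{asm:lsi} hold, and suppose that
    \begin{equation*}
        m(s):=\int_{\Rd}\frac{\hat p_s\|\bm u\|+p_s\|\bm v\|}{1+\|\bm x\|}\,d\bm x
    \end{equation*}
    is integrable over $(0,T)$. Then \eqref{eq:main} holds for all $t\in(0,T]$.
\end{theorem}
\begin{proof}
    Again assume $\int_0^t\cL\,ds<\infty$. For $n\ge1$, define
    \begin{equation*}
        \kappa_n(\bm x):=\max\Big\{1,\;n-\frac1n\log(1+\|\bm x\|)\Big\},\qquad
        g_n(\bm x,s):=\min\big\{\kappa_n,\max\{\kappa_n^{-1},e^{h_s}\}\big\}.
    \end{equation*}
    The clipped ratio $g_n$ is Lipschitz, and it equals one for $s=0$ and for large $\|\bm x\|$. Set
    \begin{equation*}
        H_n(s):=\E\big[\log g_n(\hat X_s,s)\big]-\E\big[g_n(X_s,s)-1\big]
        =\int_{\Rd}\big[\hat p_s\log g_n-p_s(g_n-1)\big]d\bm x.
    \end{equation*}
    The last integrand is the maximum of the concave function $r\mapsto\hat p_s\log r-p_s(r-1)$ over $[\kappa_n^{-1},\kappa_n]$. As $\kappa_n\uparrow\infty$, it is nonnegative and increases to $\hat p_sh_s-\hat p_s+p_s$. Hence $H_n\uparrow H$.

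    The chain rule applies as in Lemma \ref{lem:identity}. Indeed, $g_n$ is differentiable almost everywhere, both particles have densities, and the derivatives along trajectories are uniformly bounded because $g_n-1$ has compact support. Thus $H_n$ is Lipschitz, $H_n(0)=0$, and for almost every $s$,
    \begin{equation*}
        H_n'(s)=\int_{\Rd}\big[\hat p_s(\partial_s+\bm u\cdot\nabla)\log g_n-p_s(\partial_s+\bm v\cdot\nabla)g_n\big]d\bm x.
    \end{equation*}
    Where $|h_s|<\log\kappa_n$, we have $g_n=e^{h_s}$ and the integrand is $\hat p_s(\bm u-\bm v)\cdot\nabla h_s$. Elsewhere $g_n=\kappa_n^{\pm1}$. Lipschitz functions have equal derivatives almost everywhere on the set where they agree, so there $\partial_sg_n=0$, and both $\|\nabla g_n\|$ and $\|\nabla\log g_n\|$ are at most $\|\nabla\kappa_n\|\le n^{-1}(1+\|\bm x\|)^{-1}$. By \eqref{eq:young},
    \begin{equation*}
        H_n'+\frac{\lm}{2}I_n\le\frac{\cL}{2\lm}+\frac mn,\qquad
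        I_n(s):=\int_{\{|h_s|<\log\kappa_n\}}\|\nabla h_s\|^2\hat p_s\,d\bm x\;\uparrow\;I(s).
    \end{equation*}
    Multiply by $e^{cs}$ with $c\ge0$, integrate, and let $n\to\infty$. Monotone convergence gives
    \begin{equation*}
        e^{ct}H(t)+\frac{\lm}{2}\int_0^te^{cs}I\,ds
        \le\frac{1}{2\lm}\int_0^te^{cs}\cL\,ds+c\int_0^te^{cs}H\,ds,
    \end{equation*}
    where the last term is absent if $c=0$. The choice $c=0$ shows that $\int_0^tI\,ds<\infty$. For $c=\alpha\lm$, the LSI bounds the last term by the second term on the left, which is finite and can be cancelled. This gives \eqref{eq:main}.
\end{proof}

The function $m$ is bounded whenever $\|\bm u\|+\|\bm v\|\le C(1+\|\bm x\|)$. For $\bm u$, such a bound holds for every multilayer perceptron with Lipschitz activations. For these networks, Theorem \ref{thm:clip} therefore needs no decay or integrability hypothesis on the learned density.

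\section{A one-dimensional Ornstein-Uhlenbeck example}
\label{sec:ou}
Take $f=-\alpha\lm x$, $D=\lm$ and $p_0=\mathcal N(0,1/\alpha)$. Then $p_t=p_0$, $v=0$, and the Gaussian LSI holds with constant $\alpha$. For $\rho\ne0$, let $u=\rho e^{-\alpha\lm t}$. This gives
\begin{equation*}
    \hat p_t=\mathcal N(\mu_t,1/\alpha),\qquad
    \mu_t=\frac{\rho}{\alpha\lm}\left(1-e^{-\alpha\lm t}\right),\qquad
    h_t(x)=\alpha\mu_tx-\frac{\alpha\mu_t^2}{2},
\end{equation*}
and the hypotheses of both theorems hold. The residual is $\cR=u+\alpha\lm\mu_t=\rho$, so $\cL\equiv\rho^2$, while
\begin{equation*}
    H(t)=\frac{\alpha\mu_t^2}{2}=\frac{\rho^2}{2\alpha\lm^2}\left(1-e^{-\alpha\lm t}\right)^2.
\end{equation*}
The ratio of $H(t)$ to the bound in \eqref{eq:main} tends to one as $t\to\infty$. Hence the prefactor $1/(2\alpha\lm^2)$ cannot be reduced uniformly in $T$.

\section{Conclusion}
\label{sec:conclusion}
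The A-PFRM error bound follows by differentiating $\E[h_t(\hat X_t)]=H(t)$ and $\E[e^{h_t(X_t)}]=1$, subtracting, and applying Young's inequality and the LSI. The constants of \cite{wuliao} are recovered without integration by parts or a boundary flux condition. With a clipped ratio, the same computation needs only a growth condition on the velocities. As in \cite{wuliao}, the result concerns the exact neural flow and the exact loss; errors from time stepping, sampling and trace estimation require a separate analysis.

\end{document}
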